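\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\tZ}{\tilde Z}
\newcommand{\tC}{\tilde C}
\newcommand{\cI}{\mathcal I}

\title{Sharp Bounds on the Value of Follow-up in Accelerated Lifetime Models under Length-Biased Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cross-sectional study may record one recurrence time for each subject, or the whole length-biased lifetime. In the accelerated failure time model the efficient information is $J\Sigma$ in the first case and $I\Sigma$ in the second, where $\Sigma$ is the covariance of the sampled covariates. It is known that $J<I$. We determine exactly which pairs occur: those with $J>0$ and $I\ge J(1+J)$, with equality precisely for Weibull lifetimes. In particular, for an increasing hazard, complete follow-up at least doubles the information, and using stationarity at most doubles that of the left-truncation analysis. We extend the bound to covariate-dependent censoring and to fixed alternatives. We also show that near equality forces the sampled lifetimes to be close to a Weibull scale mixture, with the optimal exponent, and we give the sharp comparison of rates when the information is infinite.
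\end{abstract}

\noindent\textit{Keywords:} accelerated failure time model; current duration; Fisher information; prevalent cohort; Weibull distribution.

\section{Introduction}

A survey of an ongoing condition can end at the interview or continue as a cohort study. If it ends, the data are the backward recurrence times $T_b$, as in current duration studies of time to pregnancy \cite{Keiding02}. If it continues, one also sees the forward recurrence time $T_f$, possibly censored, and hence the length-biased lifetime $T_{\LB}=T_b+T_f$. When the onset cannot be dated, follow-up gives $T_f$ alone. Follow-up is expensive, so one would like to know how much it is certain to add.

Suppose that onsets form a stationary Poisson process and that lifetimes in the population satisfy
\begin{equation}
T=e^{\theta^\top Z}U, \label{aft}
\end{equation}
where $U$ is independent of the covariate $Z$ and has distribution $F$, survival function $S$ and mean $\mu$. The sampled covariate $\tZ$ has the law of $Z$ tilted by $e^{\theta^\top z}$. The sampled times are $(T_b,T_{\LB})=e^{\theta^\top\tZ}(\tilde U,U_{\LB})$, where $(\tilde U,U_{\LB})$ is independent of $\tZ$ with law
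\begin{equation}
\mu^{-1}1\{0<a<u\}\,da\,dF(u). \label{joint}
\end{equation}
Each design therefore gives another accelerated lifetime model \cite{VanEs00,Keiding11}. Klaassen, Mokveld and van Es \cite{KMV} treated efficient estimation when the covariate distribution, or its mean, is known. Roy, Fine and Kosorok \cite{RFK} showed that the tilt carries no information when this distribution is unspecified. The efficient information is then $J\Sigma$ for either recurrence time and $I\Sigma$ for the length-biased time. Here $\Sigma=\mathrm{Cov}(\tZ)$, and $J$ and $I$ are the Fisher informations for scale of $\tilde U$ and $U_{\LB}$.

Both numbers are determined by the same unknown $S$. Which pairs $(J,I)$ are possible, and for which lifetimes does follow-up add least? The closest work is that of van Es, Klaassen and Mokveld \cite{VKM}, who proved that $J<I$ and evaluated both sides in examples, including the Weibull family. We know of no stronger general comparison. Stam's inequality \cite{Stam} does not give one: $\log\tilde U$ is $\log U_{\LB}$ minus an independent exponential variable, whose information for location is infinite.

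The question has a second reading. The likelihood of a prevalent cohort is the marginal likelihood of $T_b$ times the left-truncation likelihood, and only the first factor needs stationarity. Several methods have been designed to recover the information in that factor \cite{Ning14,Sun18}. An upper bound on $J/I$ limits what any of them can gain under complete follow-up.

Our main result is that the possible pairs are exactly those with $J>0$ and
\[
I\ge J(1+J),
\]
and that the boundary is attained only by Weibull lifetimes. The proof uses the representation of information through hazards due to Ritov and Wellner \cite{RW} and Efron and Johnstone \cite{EJ}. The new point is that the two likelihood factors carry the first and the second moment of one random variable, the local Weibull shape at the sampled lifetime. A different characterization of the Weibull law, through the information in a type I censored sample, is due to Gertsbakh and Kagan \cite{GK}.

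Section~\ref{sec:main} proves the inequality and then treats censoring, near equality, fixed alternatives and infinite information. Section~\ref{sec:ex} gives examples and Section~\ref{sec:disc} a discussion.

\section{Efficient Information and Sharp Bounds}\label{sec:main}

We first fix notation. Put $X=\log U_{\LB}$ and $Y=\log\tilde U$. Let $Q$ be the law of $X$ and $x^*\le\infty$ the upper end of its support. By (\ref{joint}), $X-Y$ is standard exponential and independent of $X$, so $Y$ has density
\begin{equation}
p(y)=e^yS(e^y)/\mu=\int_{(y,\infty)}e^{y-x}\,Q(dx). \label{p}
\end{equation}
This density is at most one, is positive exactly on $(-\infty,x^*)$, and tends to zero at $\pm\infty$. A law $Q$ arises from some lifetime distribution if and only if $\int e^{-x}Q(dx)<\infty$.

If $U$ has a density, with hazard $\lambda$, then $Q$ has a density $q$, and on $(-\infty,x^*)$
\begin{equation}
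r(y):=q(y)/p(y)=e^y\lambda(e^y),\qquad p'=p-q=p(1-r). \label{r}
\end{equation}
We set $r=0$ on $[x^*,\infty)$. Given $Y=y$, the variable $X$ has hazard $r$ on $(y,x^*)$. Let $C\in[0,\infty]$ be the potential length of follow-up. We use the following assumptions.
\begin{itemize}
\item[A1:] $U>0$ almost surely and $\mu<\infty$.
\item[A2:] The covariate is bounded, its law is otherwise unspecified, and $\Sigma$ is nonsingular.
\item[A3:] $Q$ has an absolutely continuous density $q$, and $I=E\ell(X)^2<\infty$, where $\ell=q'/q$.
\item[A4:] Given $\tZ$, the time $C$ is independent of $(T_b,T_f)$, and its conditional law does not involve $\theta$ or $S$.
\end{itemize}
Under A3, define
\[
J=\int p(1-r)^2,\qquad \kappa=r'/r=\ell-(1-r)\quad\text{on }\{q>0\}.
\]
Thus $\kappa(\log u)=1+u\lambda'(u)/\lambda(u)$. For the Weibull law $S(u)=\exp(-cu^k)$ this equals $k$, and we call $\kappa$ the local Weibull shape.

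\subsection{Complete Follow-up}

The efficient information matrices without follow-up and with complete follow-up are $\cI_b=J\Sigma$ and $\cI_{\LB}=I\Sigma$. These formulas also follow from Theorem~\ref{thm:cens} with $C=0$ and $C=\infty$.

\begin{thm}\label{thm:main}
Under A1--A3, $0<J<\infty$ and
\begin{equation}
I=J+J^2+\mathrm{Var}\,\kappa(X). \label{main}
\end{equation}
Hence $\cI_{\LB}\ge(1+J)\,\cI_b$. Equality holds if and only if $U$ is Weibull, and its shape is then $J$. Conversely, every pair $(J,I)$ with $J>0$ and $J(1+J)\le I<\infty$ comes from some lifetime distribution.
\end{thm}

\begin{proof}
Lemma~\ref{lem:mom} below gives $J<\infty$, $E\kappa(X)=J$ and $E\kappa(X)^2=I-J$. This is (\ref{main}). Also $J>0$, because $p$ is not constant.

Suppose that the variance vanishes. Then $r'=Jr$ almost everywhere on $\{r>0\}$. The same holds on $\{r=0\}$, since a nonnegative function has derivative zero at any zero where it is differentiable. As $r$ is locally absolutely continuous on $(-\infty,x^*)$, we get $r(y)=ce^{Jy}$ there, with $c>0$. So $S(u)=\exp(-cu^J/J)$ for $u<e^{x^*}$, and $x^*=\infty$ because $U$ has no atoms. In the other direction, a Weibull law of shape $k$ has $\kappa\equiv k$, and so $(J,I)=(k,k+k^2)$.

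For the remaining pairs take the Burr laws $S(u)=(1+u^k)^{-\alpha}$, with $\alpha,k>0$ and $\alpha k>1$. Here $q(x)\propto e^{(k+1)x}(1+e^{kx})^{-\alpha-1}$, so $\ell$ is bounded and $B=(1+e^{kX})^{-1}$ has the Beta$(\alpha-1/k,\,1+1/k)$ law. Since $\kappa(X)=kB$, the first two beta moments give
\begin{equation}
J=\frac{\alpha k-1}{\alpha+1},\qquad
I=\frac{(k+1)(\alpha k-1)}{\alpha+2}=J(1+J)\Big\{1+\frac1{\alpha(\alpha+2)}\Big\}. \label{burr}
\end{equation}
Given $J>0$ and $\alpha>0$, take $k=\{1+J(\alpha+1)\}/\alpha$. As $\alpha$ varies, the factor in braces covers $(1,\infty)$.
\end{proof}

With complete follow-up, the left-truncation likelihood has information $E\kappa(X)^2\,\Sigma=(I-J)\Sigma$; see (\ref{K}) below. Relative to the full analysis, the efficiencies of a single recurrence time and of the left-truncation analysis therefore satisfy
\begin{equation}
\frac JI\le\frac1{1+J},\qquad \frac{I-J}{I}\ge\frac{J}{1+J}. \label{are}
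\end{equation}
If $\lambda$ is nondecreasing, then $\kappa\ge1$ and so $J\ge1$. Complete follow-up then at least doubles the information of a current duration survey, and stationarity at most doubles that of the left-truncation analysis. Both factors equal two only for exponential lifetimes.

We now prove the moment identities.

\begin{lem}\label{lem:mom}
Under A1 and A3, $J\le I$, $E\kappa(X)=J$ and $E\kappa(X)^2=I-J$.
\end{lem}

\begin{proof}
We have $\int|q'|\le I^{1/2}$, so $q$ is bounded and vanishes at $\pm\infty$. Integration by parts in (\ref{p}) gives
\begin{equation}
p'(y)=\int_y^\infty e^{y-x}q'(x)\,dx,\quad\text{that is,}\quad 1-r(Y)=E\{\ell(X)\mid Y\}. \label{cond}
\end{equation}
By the Cauchy--Schwarz inequality,
\[
p(y)\{1-r(y)\}^2\le\int_y^{x^*}e^{y-x}\ell(x)^2q(x)\,dx .
\]
Integrating in $y$ shows that $J\le I$. By dominated convergence the right side tends to zero as $y\to-\infty$ and as $y\uparrow x^*$. Thus $p(1-r)^2$ vanishes at both ends, and so does $p(1-r)$, because $p\le1$.

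Almost everywhere on $(-\infty,x^*)$ we have $pr'=q\kappa$, where products with $q$ are read as zero on $\{q=0\}$. Together with $p'=p(1-r)$ and $\ell=\kappa+1-r$, this gives
\begin{align}
q\ell^2&=q\kappa^2+p(1-r)^2-\{p(1-r)^2\}',\label{id1}\\
q\kappa&=p(1-r)^2-\{p(1-r)\}'.\label{id2}
\end{align}
Integrate over compact intervals increasing to $(-\infty,x^*)$. The first identity yields $I=E\kappa(X)^2+J$. In particular $q\kappa$ is integrable, and the second yields $E\kappa(X)=J$.
\end{proof}

\subsection{Right-Censored Follow-up}

We now observe $(\tZ,T_b,T_f\wedge C,\Delta)$, where $\Delta=1\{T_f\le C\}$. Censoring acts on the forward time, so the induced censoring of $T_{\LB}$ is informative. Let $\cI_C$ be the efficient information for $\theta$. Put $\tC=e^{-\theta^\top\tZ}C$ and
\begin{equation}
\begin{split}
\Gamma&=E\big[\Delta\{\tZ-E(\tZ\mid X,\Delta=1)\}^{\otimes2}\big],\\
K&=E\big[\Delta\,\kappa(X)^2\{\tZ-E(\tZ\mid X,\Delta=1)\}^{\otimes2}\big].
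\end{split}\label{K}
\end{equation}
The matrix $\Gamma$ is the covariance of the log-rank score, and $K$ is the information for left-truncated, right-censored linear regression \cite{LY}. For a vector $v\ne0$ and $u>0$, define
\[
\omega_v(u)=\min_{c\in\mathbb R}E\{(u\wedge\tC)(v^\top\tZ-c)^2\},\qquad w(u)=E(u\wedge\tC).
\]

\begin{thm}\label{thm:cens}
Under A1--A4, for every $v\neq0$,
\begin{equation}
v^\top(\cI_C-J\Sigma)v\;\ge\;v^\top Kv\;\ge\;\frac{\mu J^2}{E\{U^2/\omega_v(U)\}}\;\ge\;\frac{\mu^2J^2}{EU^2}\,v^\top\Gamma v, \label{cens}
\end{equation}
with $1/0=\infty$ and $1/\infty=0$. If $\tC$ is independent of $\tZ$, the first inequality is an equality. If also $P(\tC>0)>0$, the second is an equality if and only if, for some $c>0$,
\begin{equation}
\kappa(\log u)=cu/w(u)\quad\text{for $F$-almost every }u. \label{ext}
\end{equation}
For each such law of $\tC$ and each $c>0$, some lifetime distribution satisfies A1, A3 and (\ref{ext}).
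\end{thm}

\begin{proof}
Consider the two terms in Lemma~\ref{lem:score} below. Since $\tZ$ and $Y$ are independent, the first is at least $Jv^\top\Sigma v$. Conditioning on $(X,\Delta)$ shows that the second is at least $v^\top Kv$. This proves the first inequality. If $\tC$ is independent of $\tZ$, then so is $(X,\Delta)$, and $a=(v^\top E\tZ)\ell$ attains both bounds.

Write $\omega=\omega_v$. By (\ref{joint}) and A4, $(\tZ,\tC)$ is independent of $(X,Y)$, and
\[
P(\Delta=1\mid X,\tZ,\tC)=(U_{\LB}\wedge\tC)/U_{\LB}.
\]
Conditioning on $X$ in (\ref{K}) and removing the length bias, we obtain
\[
\mu\,v^\top Kv=E\{\kappa(\log U)^2\omega(U)\},\qquad \mu\,v^\top\Gamma v=E\omega(U).
\]
Lemma~\ref{lem:mom} gives $\mu J=E\{U\kappa(\log U)\}$.

The function $\omega(u)$ is nondecreasing and $\omega(u)/u$ is nonincreasing, because both properties hold for each $c$ in its definition. So either $\omega\equiv0$, and the last three expressions in (\ref{cens}) vanish, or $\omega>0$ on $(0,\infty)$. In the latter case
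\[
(\mu J)^2\le E\{\kappa(\log U)^2\omega(U)\}\,E\{U^2/\omega(U)\}
\]
by the Cauchy--Schwarz inequality. This is the second inequality. Since $\omega(u)$ and $u^2/\omega(u)$ are both nondecreasing, Chebyshev's association inequality gives $E\omega(U)\,E\{U^2/\omega(U)\}\le EU^2$. This is the third. Under independence, $\omega=w\,v^\top\Sigma v$, and the condition for equality in the Cauchy--Schwarz step is (\ref{ext}).

To construct a solution of (\ref{ext}), let
\[
r(y)=\exp\Big\{c\int_0^y\frac{e^s}{w(e^s)}\,ds\Big\},\qquad S(e^y)=\exp\Big(-\int_{-\infty}^yr\Big).
\]
We have $1\le u/w(u)\le\max(1,u)/w(1)$. Hence $r(y)\le e^{cy}$ for $y\le0$ and $r(y)\ge e^{cy}$ for $y\ge0$. So $S$ is the survival function of a positive variable with all moments finite, and $E\kappa(X)^2<\infty$. Identities (\ref{id1}) and (\ref{id2}) hold pointwise, and their boundary terms vanish at $-\infty$. Integrating (\ref{id2}) and using $p(1-r)\le1$ gives $J\le E\kappa(X)+1$. Then (\ref{id1}) gives $I\le E\kappa(X)^2+J<\infty$.
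\end{proof}

A nondecreasing hazard implies $EU^2\le2\mu^2$ \cite{BP}. In that case
\[
\cI_C\ge J\Sigma+\tfrac12J^2\Gamma
\]
for every censoring mechanism satisfying A4.

When $\tC$ is independent of $\tZ$, we have $\Gamma=P(\Delta=1)\Sigma$, and a Weibull lifetime gives $\cI_C=\{J+P(\Delta=1)J^2\}\Sigma$. This is no longer the worst case. Let $\pi(u)=w(u)/u$ be the probability of observing the failure when $U_{\LB}=u$. The sharp bound replaces $P(\Delta=1)=E\pi(U_{\LB})$ by the harmonic mean of $\pi(U_{\LB})$. For $\tC\equiv\tau$, the extremal hazard is proportional to $u^{c-1}$ up to $\tau$ and to $u^{-1}e^{cu/\tau}$ afterwards.

It remains to derive the expression for $\cI_C$. Let $L_2^0(Q)$ be the space of square-integrable functions with $Q$-mean zero. For $a\in L_2^0(Q)$, put $\bar a(y)=E\{a(X)\mid Y=y\}$ and $Ra=a-\bar a$.

\begin{lem}\label{lem:score}
Under A1--A4,
\[
v^\top\cI_Cv=\inf_{a\in L_2^0(Q)}\Big(E\big[v^\top\tZ\{1-r(Y)\}-\bar a(Y)\big]^2+E\big[\Delta\{v^\top\tZ\,\kappa(X)-Ra(X)\}^2\big]\Big).
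\]
\end{lem}

\begin{proof}
For each $\theta$, exponential tilting is a bijection on the laws supported by a bounded set. We may therefore treat the law of $\tZ$ as a free parameter. Given $\tZ=z$ and $C$, the pair $(\log T_b,\log T_{\LB})$ has density
\[
q(x-\theta^\top z)\,e^{y-x}\,1\{y<x\}.
\]
By A3 this is differentiable in quadratic mean, with score $-\tZ\ell(X)$ for $\theta$. The scores for $S$ have the form $a(X)$ with $a\in L_2^0(Q)$. They are dense in that space, because $(1+\epsilon a)q$ stays in the model for small $\epsilon$ whenever $a$ is centred and smooth with $a$ and $a'$ bounded. Scores for the observed data $O$ are the conditional expectations of these scores given $O$ \cite[Section 25.5.2]{vdV}.

We use the following standard facts \cite{RW,EJ}. Let $X$ have hazard $r$ and be censored at a fixed point, with failure indicator $\Delta$ and counting process martingale $M$. If $a(X)$ is square integrable, its conditional expectation given the censored observation is
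\[
Ea(X)+\int[a(x)-E\{a(X)\mid X>x\}]\,dM(x).
\]
Moreover, if $E\{\Delta f(X)^2\}$ is finite, then $\int f\,dM$ has mean zero and this variance.

Apply these facts given $(Y,\tZ,C)$, with censoring point $\log(e^Y+\tC)$. For $y<x$ we have $E\{a(X)\mid X>x,Y=y\}=\bar a(x)$. Hence
\[
E\{a(X)\mid O,C\}=\bar a(Y)+\int Ra\,dM .
\]
The right side is a function of $O$, so it is the observed score. Its two terms are orthogonal given $(\tZ,C)$. By (\ref{cond}), $\bar\ell=1-r$ and $R\ell=\kappa$, so the observed score for $\theta$ is
\[
-\tZ\Big\{1-r(Y)+\int\kappa\,dM\Big\}.
\]
All these scores have mean zero given $(\tZ,C)$, and so are orthogonal to the scores for the law of $(\tZ,C)$. Thus $v^\top\cI_Cv$ is the squared distance from the score in direction $v$ to the scores for $S$. The variance formula gives the stated expression.
\end{proof}

\subsection{Lifetimes Close to Equality}

Write $D=I-J-J^2$ for the deficit in Theorem~\ref{thm:main}. A small deficit does not force the sampled lifetime to be close to a single length-biased Weibull variable, but it does force closeness to a scale mixture. Gaussian mixtures play a similar role for the logarithmic Sobolev inequality \cite{ELS}.

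Let $\mathcal M_k$ be the set of laws of $\log(\Xi W)$, where $W$ is length-biased Weibull with shape $k$ and $\Xi>0$ is independent of $W$. Write $d(Q,Q')=\sup_B|Q(B)-Q'(B)|$.

\begin{thm}\label{thm:stab}
Under A1 and A3,
\begin{equation}
\inf_{Q'\in\mathcal M_J}d(Q,Q')\le\frac{5\,E|\kappa(X)-J|}{J}\le\frac{5D^{1/2}}{J}. \label{stab}
\end{equation}
The exponent $1/2$ cannot be increased. If $\Xi$ is required to be constant, the distance need not tend to zero as $D\to0$. Both statements hold with $J$ tending to any prescribed $k>0$.
\end{thm}

\begin{proof}
For $k>0$ and $s\in\mathbb R$, let $p_s$ and $q_s$ be the densities of $Y$ and $X$ for the Weibull lifetime with $r_s(y)=e^{s+ky}$. They form location families: $p_s(y)=p_0(y+s/k)$ and $q_s(y)=q_0(y+s/k)$.

Take $k=J$. On the open set $G=\{q>0\}$ put $\sigma(y)=\log r(y)-ky$, so that $r_{\sigma(y)}(y)=r(y)$ and $\sigma'=\kappa-k$. Let $Q'\in\mathcal M_k$ have density $x\mapsto Eq_{\sigma(X)}(x)$. We use Stein's method \cite{Stein}, letting the target distribution vary with $y$. For continuous $\varphi:\mathbb R\to[0,1]$, set
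\begin{equation}
m(s)=\int\varphi q_s,\qquad f(y,s)=\frac1{p_s(y)}\int_{-\infty}^y\{\varphi-m(s)\}q_s. \label{f}
\end{equation}
Then $f$ is continuously differentiable and $\partial_yf+(1-r_s)f=r_s\{\varphi-m(s)\}$. The function $\Phi(y)=p(y)f(y,\sigma(y))$ is locally absolutely continuous on $G$, and by (\ref{r}),
\[
\Phi'=q\{\varphi-m(\sigma)\}+p\,(\kappa-k)\,\partial_sf(\cdot,\sigma).
\]
By Lemma~\ref{lem:stein} below, $|\Phi|\le(e/k)q$, so $\Phi$ vanishes at both ends of each component of $G$. By the same lemma, the last term is at most $5q|\kappa-k|/k$ in absolute value. Integrating over the components and summing, we obtain
\[
\Big|\int\varphi\,dQ-\int\varphi\,dQ'\Big|\le5E|\kappa(X)-k|/k .
\]
Taking the supremum over $\varphi$ and using $D=\mathrm{Var}\,\kappa(X)$ proves (\ref{stab}).

Next fix any $k>0$ and let $Q_n$ have density $(q_0+q_{-n})/2$. Convexity of Fisher information gives $I_n\le k(k+1)$ and $J_n\le k$. Apply Fatou's lemma on each side of the point $n/(2k)$, after centring at the corresponding component. Each side contributes at least $k/2$ to $\liminf J_n$. Hence $J_n\to k$ and $D_n\to0$. On the log scale, a single length-biased Weibull law of shape $J_n$ puts mass at least $0.9$ on some interval whose length does not depend on $n$. Such an interval has $Q_n$-mass at most $1/2+o(1)$. So mixtures are needed.

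Finally, let $x_0$ be the argument of $\int e^{ix}q_0(x)\,dx$ and put $j=2r_0-r_0^2/(1+2k)$. The functions $1$, $j$ and $\cos(\cdot-x_0)$ are linearly independent. So there is a smooth, compactly supported $a$ with
\[
\int aq_0=\int ajq_0=0,\qquad\int a(x)\cos(x-x_0)q_0(x)\,dx=1.
\]
Let $Q_\epsilon$ have density $(1+\epsilon a)q_0$, for small $\epsilon>0$. The corresponding density of $Y$ is $(1+\epsilon\bar a)p_0$, with $\bar a$ computed under $q_0$. Use $J=\int q^2/p-1$ and $E\{r_0(Y)^2\mid X\}=r_0(X)^2/(1+2k)$ to get
\[
J_\epsilon=k+\epsilon\int p_0r_0^2(2a-\bar a)+O(\epsilon^2)=k+\epsilon\int ajq_0+O(\epsilon^2)=k+O(\epsilon^2).
\]
From $\kappa=\ell-1+r$ we have $|\kappa_\epsilon-k|\le O(\epsilon)(1+r_0)$ uniformly, so $D_\epsilon=O(\epsilon^2)$. Put $\chi(k)=|\int e^{ix}q_0(x)\,dx|$. This is the modulus of a ratio of gamma functions, at $1+(1+i)/k$ and $1+1/k$, and is smooth in $k$. The mean of $\cos(\cdot-x_0)$ under any member of $\mathcal M_{J_\epsilon}$ is at most $\chi(J_\epsilon)=\chi(k)+O(\epsilon^2)$. Under $Q_\epsilon$ it is $\chi(k)+\epsilon$. The distance in (\ref{stab}) is therefore at least $\epsilon/2-O(\epsilon^2)$.
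\end{proof}

Since $Y$ is obtained from $X$ by subtracting independent noise, the same bound holds for the joint law of $(X,Y)$. The following estimates, which are uniform in the shape, complete the proof.

\begin{lem}\label{lem:stein}
The function in (\ref{f}) satisfies $|f(y,s)|\le(e/k)\,r_s(y)$ and $|\partial_sf(y,s)|\le(5/k)\,r_s(y)$.
\end{lem}

\begin{proof}
With $\alpha=1+1/k$ we have $q_s=k(r_s/k)^\alpha e^{-r_s/k}/\Gamma(\alpha)$, where $\Gamma(\cdot)$ is the gamma function. This density is log-concave, $q_s'=(1+k-r_s)q_s$, and its mode $y_0$ satisfies $r_s(y_0)=1+k$. Its maximum is
\[
N=k\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\ge k/e,
\]
because $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)$ increases with $\alpha$.

Let $A=(-\infty,y]$ if $y\le y_0$, and $A=[y,\infty)$ otherwise. For $y\le y_0$ and $t\ge0$, log-concavity gives $q_s(y-t)/q_s(y)\le q_s(y_0-t)/N$. The reflected inequality holds for $y>y_0$. In both cases,
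\[
\int_Aq_s\le q_s(y)/N .
\]
Since $f=\pm p_s(y)^{-1}\int_A(\varphi-m)q_s$ and $|\varphi-m|\le1$, the first bound follows.

Now differentiate this representation in $s$, keeping $A$ fixed. As $k\,\partial_sp_s=p_s'$ and $k\,\partial_sq_s=q_s'$,
\[
\pm k\,p_s(y)\,\partial_sf=\int_A\{\varphi(x)-m\}\{k+r_s(y)-r_s(x)\}q_s(x)\,dx-km'(s)\int_Aq_s .
\]
We have $|km'(s)|=|\int\varphi q_s'|\le N$. For $x\in A$, the number $r_s(y)$ lies between $r_s(x)$ and $1+k$. Hence
\[
\int_A|r_s(y)-r_s(x)|\,q_s(x)\,dx\le\int_A|q_s'|=q_s(y).
\]
It follows that $k\,p_s(y)|\partial_sf|\le(k/N+2)q_s(y)\le(e+2)q_s(y)\le5q_s(y)$.
\end{proof}

\subsection{Fixed Alternatives and Infinite Information}

We now drop A3 and compare time scales that differ by a fixed factor $e^t$. For $0<\alpha<1$ and $t\ge0$, define the Hellinger integrals
\[
\rho_b(t)=\int p(y)^{1-\alpha}p(y+t)^\alpha dy,\qquad \rho_{\LB}(t)=\int q(x)^{1-\alpha}q(x+t)^\alpha dx .
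\]
As $\alpha$ varies, they determine the error exponents for testing one scale against the other. Smaller values mean more information.

\begin{thm}\label{thm:hell}
Suppose that A1 holds and that $U$ has a density. Then $\rho_b$ is locally absolutely continuous and, for almost every $t>0$,
\begin{equation}
\rho_{\LB}\le\Big(\rho_b+\frac{\rho_b'}{1-\alpha}\Big)^{1-\alpha}\Big(\rho_b-\frac{\rho_b'}{\alpha}\Big)^{\alpha}. \label{hell}
\end{equation}
For $\alpha=1/2$ this reads $\rho_{\LB}^2+4(\rho_b')^2\le\rho_b^2$. Equality holds for almost every $t$ in some interval $(0,\epsilon)$ if and only if $U$ is Weibull.
\end{thm}

\begin{proof}
Put $\psi_t(y)=p(y)^{1-\alpha}p(y+t)^\alpha$ and
\[
c_0(t)=\int\psi_t(y)r(y)\,dy,\qquad c_1(t)=\int\psi_t(y)r(y+t)\,dy .
\]
The function $S(e^y)^\alpha$ is continuous and monotone, is locally absolutely continuous below $x^*$, and vanishes from $x^*$ on. Hence $p^\alpha$ is locally absolutely continuous on $\mathbb R$, with derivative $\alpha p^\alpha(1-r)$. The same holds with $1-\alpha$ in place of $\alpha$. Thus
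\[
\psi_t'=\psi_t\{1-(1-\alpha)r-\alpha r(\cdot+t)\}.
\]
Since $\psi_t$ is integrable and vanishes at $\pm\infty$, we get $(1-\alpha)c_0+\alpha c_1=\rho_b$. Writing $p(y+t)^\alpha-p(y)^\alpha$ as the integral of its derivative and using Fubini's theorem, we also get
\[
\rho_b(t)=1+\alpha\int_0^t(\rho_b-c_1).
\]
So $c_1=\rho_b-\rho_b'/\alpha$ and $c_0=\rho_b+\rho_b'/(1-\alpha)$ almost everywhere. H\"older's inequality now gives (\ref{hell}):
\[
\rho_{\LB}(t)=\int\psi_t(y)\,r(y)^{1-\alpha}r(y+t)^\alpha dy\le c_0(t)^{1-\alpha}c_1(t)^\alpha .
\]

For a Weibull law, $r(\cdot+t)$ is proportional to $r$, and equality holds. Conversely, $\rho_{\LB}(t)\to1$ as $t\to0$, so $c_0$ and $c_1$ are positive for small $t$. Equality at such a $t$ forces $r(y+t)=\beta_tr(y)$ for almost every $y<x^*-t$, with $\beta_t>0$. Therefore $\Lambda(y)=\int_{-\infty}^yr$ satisfies $\Lambda(y+t)=\beta_t\Lambda(y)$ for all $y<x^*-t$. A zero of $\Lambda$ would propagate to all of $(-\infty,x^*)$, which is impossible because $\Lambda(x^*-)=\infty$. So $\log\Lambda$ is continuous on $(-\infty,x^*)$, and its increments over almost every small $t$ do not depend on $y$. It is therefore affine. Then $x^*=\infty$ and $U$ is Weibull.
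\end{proof}

The right side of (\ref{hell}) is $\rho_b$ times the Hellinger integral of two exponential laws with rates $c_0$ and $c_1$. In this sense, follow-up is worth at least one further exponential observation. It is worth no more exactly when the change of scale produces proportional hazards.

When $I=\infty$, the two designs may have different rates of convergence. Let $H_b(t)$ be one minus the Hellinger affinity between the laws of $Y$ and $Y+t$, and define $H_{\LB}(t)$ in the same way from $X$. The next result allows atoms and singular components.

\begin{thm}\label{thm:rate}
Under A1, for $0<t\le1$,
\begin{equation}
H_b(t)\le t^2\Big\{60+960\int_t^1\frac{H_{\LB}(s)}{s^2}\,ds\Big\}. \label{rate}
\end{equation}
Consequently, if $H_{\LB}(t)=O(t^\gamma)$ as $t\to0$, then
\[
H_b(t)=\begin{cases}O(t^{1+\gamma}),&0\le\gamma<1,\\ O\{t^2\log(1/t)\},&\gamma=1,\\ O(t^2),&1<\gamma\le2.\end{cases}
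\]
None of these orders can be improved.
\end{thm}

\begin{proof}
For $y<x^*$ let $\eta(y)=1-S(e^{y+t})/S(e^y)\in[0,1]$. Then $p(y+t)=e^tp(y)\{1-\eta(y)\}$, so $\int p\eta=1-e^{-t}$. Since $(1-\eta)^{1/2}\ge1-\eta/2-\eta^2/2$,
\[
1-H_b(t)\ge\cosh(t/2)-\tfrac12e^{t/2}\int p\eta^2 .
\]
With $\zeta=\eta/t$, this gives
\[
H_b(t)\le t^2\int p\zeta^2,\qquad \int p\zeta\le1,\qquad \zeta\le1/t.
\]
The set $\{\zeta\le60\}$ contributes at most $60$ to $\int p\zeta^2$.

Let $\bar q(y)=Q(y,y+t]/t$. This is the density of $X$ minus an independent uniform variable on $(0,t)$. By (\ref{p}), $p(y)\eta(y)=\int_{(y,y+t]}e^{y-x}Q(dx)$, so $p\zeta\le\bar q$. Fix $y$ with $\zeta(y)>60$ and put $L=60/\zeta(y)$, so that $60t\le L<1$. Using (\ref{p}) again, and $8e^2<60$,
\[
\int_{L/2}^L\bar q(y+s)\,ds\le Q(y,y+L+t]\le e^2p(y)\le\frac{e^2\bar q(y)}{\zeta(y)}\le\frac{L\bar q(y)}8 .
\]
By the triangle inequality in $L_2(L/2,L)$,
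\[
\int_{L/2}^L\{\bar q(y)^{1/2}-\bar q(y+s)^{1/2}\}^2ds\ge L\bar q(y)/8 .
\]
Therefore
\[
\int_t^1\frac{\{\bar q(y)^{1/2}-\bar q(y+s)^{1/2}\}^2}{s^2}\,ds\ge\frac{\bar q(y)}{8L}\ge\frac{p(y)\zeta(y)^2}{480}.
\]
Integrate over $\{\zeta>60\}$. Adding independent noise cannot increase Hellinger distance, so the integral in $y$ of the numerator is at most $2H_{\LB}(s)$. This proves (\ref{rate}), and the three orders follow.

For sharpness when $0<\gamma\le1$, take $S(u)=(1-u)^\gamma$ on $[0,1]$. Then $q(x)\propto e^{2x}(1-e^x)^{\gamma-1}$ for $x<0$, and
\[
H_{\LB}(t)\lesssim Q(-2t,0)+t^2\int_{-\infty}^{-t}\{(q^{1/2})'\}^2\lesssim t^\gamma,\qquad H_b(t)\ge\tfrac12P(Y>-t)\asymp t^{1+\gamma}.
\]
For $\gamma=1$ we have $-(p^{1/2})'(y)\asymp|y|^{-1/2}$ as $y\uparrow0$, which gives $H_b(t)\gtrsim t^2\log(1/t)$. For $\gamma=0$ take $U\equiv1$, so that $H_b(t)=1-e^{-t/2}$. For $\gamma>1$ take $U$ exponential, for which both functions are of order $t^2$.
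\end{proof}

Under A2, hold $S$ and the law of $\tZ$ fixed. One minus the affinity between the laws of $(\tZ,T_b)$ at $\theta$ and at $\theta+v$ is then $EH_b(|v^\top\tZ|)$. By Le Cam's two-point argument, no estimator based on one recurrence time converges locally uniformly faster than $n^{-1/(1+\gamma)}$, $(n\log n)^{-1/2}$ or $n^{-1/2}$ in the three cases, even if $S$ is known.

\section{Examples}\label{sec:ex}

Table~\ref{tab} compares the efficiency of a single recurrence time with the bound (\ref{are}). The Weibull, log-logistic and Lomax rows come from Theorem~\ref{thm:main} and (\ref{burr}). For the gamma law with shape two, $U_{\LB}$ is gamma with shape three. In that case $I=3$, and with unit scale $J=1+E(1+U_{\LB})^{-1}$. The earlier inequality $J<I$ bounds each of these efficiencies only by one.

\begin{table}[ht]
\centering
\caption{Information from one recurrence time ($J$) and from the length-biased time ($I$)}\label{tab}
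\begin{tabular}{lccccc}
\hline
Law of $U$&$J$&$I$&$J(1+J)$&$J/I$&$1/(1+J)$\\
\hline
Weibull, shape $1/2$&0.500&0.750&0.750&0.667&0.667\\
Exponential&1&2&2&0.500&0.500\\
Weibull, shape $3$&3&12&12&0.250&0.250\\
Gamma, shape $2$&1.298&3&2.983&0.433&0.435\\
Log-logistic, shape $3$&1&2.667&2&0.375&0.500\\
Log-logistic, shape $5$&2&8&6&0.250&0.333\\
Lomax, index $3$&0.500&0.800&0.750&0.625&0.667\\
\hline
\end{tabular}
\end{table}

A fully followed incident cohort admits no comparable universal bound. Let $I_0$ be the Fisher information for location of $\log U$. Take $U_1$ Weibull with shape $k$, so that its $I_0$ is $k^2$, and take $U_2$ Weibull or Burr. Let $U$ equal $\epsilon^2U_1$ with probability $1-\epsilon$ and $U_2$ otherwise. After length-biasing, the first component has weight $O(\epsilon)$. Fisher information for location is translation invariant, convex and weakly lower semicontinuous \cite[Section 4.4]{Huber}. So as $\epsilon\to0$, $I_0$ tends to $k^2$ while $(J,I)$ tends to its value for $U_2$. The closure of the set of finite triples $(I_0,J,I)$ is thus
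\[
\{I_0\ge0,\ J\ge0,\ I\ge J(1+J)\}.
\]

\section{Discussion}\label{sec:disc}

One might expect follow-up to matter least when current durations are already very informative. Theorem~\ref{thm:main} shows that the guaranteed gain, a factor $1+J$, grows with the information in the current durations. For planning, $J$ is the quantity that an efficient current duration analysis already estimates for its standard errors. It involves only the first derivative of the density of $\tilde U$, whereas $I$ involves the second. A Weibull calculation with shape $J$ never overstates the gain from complete follow-up. It can do so under censoring, where Theorem~\ref{thm:cens} supplies the correction.

Stationarity enters through the exponential law of $X-Y$. If the onset rate at time $a$ before the survey is proportional to $a^{\beta-1}$, with $\beta>0$ known and $EU^\beta<\infty$, then $X-Y$ is exponential with rate $\beta$. Applying Theorem~\ref{thm:main} to $U^\beta$ gives $I\ge J+J^2/\beta^2$. For general onset rates the sampled times need not follow an accelerated lifetime model, and our argument does not apply.

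We do not claim that the numerical constants in Theorems~\ref{thm:stab} and~\ref{thm:rate}, or the factor $\mu^2/EU^2$ in (\ref{cens}), are optimal. The exact lower bound when $\tC$ depends on the covariates also remains to be found.

\begin{thebibliography}{99}

\bibitem{BP} Barlow, R. E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

\bibitem{EJ} Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18, 38--62.

\bibitem{ELS} Eldan, R., Lehec, J. and Shenfeld, Y. (2020). Stability of the logarithmic Sobolev inequality via the F\"ollmer process. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 2253--2269.

\bibitem{GK} Gertsbakh, I. and Kagan, A. (1999). Characterization of the Weibull distribution by properties of the Fisher information under type-I censoring. \emph{Statist. Probab. Lett.} 42, 99--105.

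\bibitem{Huber} Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.

\bibitem{Keiding11} Keiding, N., Fine, J. P., Hansen, O. H. and Slama, R. (2011). Accelerated failure time regression for backward recurrence times and current durations. \emph{Statist. Probab. Lett.} 81, 724--729.

\bibitem{Keiding02} Keiding, N., Kvist, K., Hartvig, H., Tvede, M. and Juul, S. (2002). Estimating time to pregnancy from current durations in a cross-sectional sample. \emph{Biostatistics} 3, 565--578.

\bibitem{KMV} Klaassen, C. A. J., Mokveld, P. J. and van Es, B. (2003). Efficient estimation in the accelerated failure time model under cross sectional sampling. arXiv:math/0305234.

\bibitem{LY} Lai, T. L. and Ying, Z. (1992). Asymptotically efficient estimation in censored and truncated regression models. \emph{Statist. Sinica} 2, 17--46.

\bibitem{Ning14} Ning, J., Qin, J. and Shen, Y. (2014). Score estimating equations from embedded likelihood functions under accelerated failure time model. \emph{J. Amer. Statist. Assoc.} 109, 1625--1635.

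\bibitem{RW} Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. \emph{Contemp. Math.} 80, 191--219.

\bibitem{RFK} Roy, P., Fine, J. P. and Kosorok, M. R. (2019). Efficient estimation of accelerated lifetime models under length-biased sampling. arXiv:1904.02624.

\bibitem{Stam} Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2, 101--112.

\bibitem{Stein} Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

\bibitem{Sun18} Sun, Y., Chan, K. C. G. and Qin, J. (2018). Simple and fast overidentified rank estimation for right-censored length-biased data and backward recurrence time. \emph{Biometrics} 74, 77--85.

\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{VKM} van Es, B., Klaassen, C. A. J. and Mokveld, P. J. (2006). A comparison of information concerning the regression parameter in the accelerated failure time model under current duration and length biased sampling: does it pay to be patient? arXiv:math/0603497.

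\bibitem{VanEs00} van Es, B., Klaassen, C. A. J. and Oudshoorn, K. (2000). Survival analysis under cross-sectional sampling: length bias and multiplicative censoring. \emph{J. Statist. Plann. Inference} 91, 295--312.

\end{thebibliography}

\end{document}
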